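\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\newcommand{\E}{\mathrm E}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\dR}{d_{\mathcal R}}
\newcommand{\D}{\mathcal D}
\newcommand{\assume}[1]{\par\smallskip\noindent\textbf{#1.}\enspace}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[The Exact Rate of Normal Approximation for EARL]{The Exact Rate of Normal Approximation for EARL: Sharp Sparsity Thresholds for Bipartite Experiments with Partial Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a bipartite experiment, the units that are randomised differ from the units that are measured: a retailer may randomise product listings and record what each shopper spends. The EARL estimator of Kurennoy (2026) is unbiased for the global treatment effect in such experiments, even if only some randomisation units are enrolled.

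Its guarantees require a very sparse graph. With $N$ analysis units and maximal degrees $\dA$ and $\dR$ on the analysis and randomisation sides, asymptotic normality is known when $\dR^4\dA^{10}=o(N)$.

Under the same assumptions, we prove that the worst-case Kolmogorov distance between standardised EARL and the normal law is of exact order $\min\{1,\ \dR\sqrt{\dA/N}+\dA^2/N\}$. Normality is thus guaranteed if and only if $\dA(\dR^2+\sqrt N)=o(N)$, which moves the limit on comparable degrees from $N^{1/14}$ to $N^{1/3}$. We also find the exact threshold for every moment order above two and the exact threshold for consistency. Finally, we give confidence intervals that allow heterogeneous contributions and have a coverage guarantee on every graph.
\end{abstract}

\maketitle

\section{Introduction}

A platform often has to randomise one population in order to learn about another. A retailer that redesigns product listings, for instance, judges the redesign by the spending of shoppers, each of whom sees many listings. The listings are \emph{randomisation units}, the shoppers are \emph{analysis units}, and a bipartite graph records who sees what. Frequently, only a random part of the listings is enrolled in the test.

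For this setting, Kurennoy~\cite{K} introduced the exposure- and allocation-reweighted linear (EARL) estimator and proved that, under additive expected outcomes, it is unbiased, consistent, and asymptotically normal. The last two properties restrict the graph. If each of the $N$ analysis units has at most $\dA$ connections and each randomisation unit has at most $\dR$, then consistency is proved for $\dR\dA^3=o(N)$ and normality for $\dR^4\dA^{10}=o(N)$ \cite[Theorems~3.3 and~3.4]{K}. With ten connections on each side, the latter product is already $10^{14}$.

In this paper, we determine how much sparsity is needed. Our contributions are the following.
\begin{itemize}
\item \textbf{The exact rate of normal approximation.} Under the outcome and design assumptions of \cite[Theorem~3.4]{K}, we prove upper and lower bounds on the worst-case Kolmogorov distance that match up to constants for all $N$, $\dA$, and $\dR$ (Theorem~\ref{th:main}, our main result).
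\item \textbf{Necessary and sufficient degree conditions.} With bounded moments of order $\kappa>2$, normality is guaranteed exactly when $\dA(\dR^2+N^{2/\kappa})=o(N)$. Consistency is guaranteed exactly when $\dA(\dR+\log N)=o(N)$.
\item \textbf{Inference without homogeneity.} The unbiased variance estimator of \cite{K} requires all connections of a unit to contribute equally, and relaxing this is left open there. We give conservative intervals without that requirement. One of them is asymptotically valid, and shrinks to a point, throughout the range of consistency.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:results} sets up the problem and states the results, and Section~\ref{sec:end} closes with open questions. The Appendix contains the proofs.

\section{Related Literature}\label{sec:lit}

\textbf{Bipartite experiments.} EARL extends the ERL estimator of Harshaw et al.~\cite{H}, and the sparsity conditions in \cite{K} come from adapting their proofs. Sullivan et al.~\cite{SMG} propose a debiased alternative to ERL, with normality across independent components of the graph. Minimax risk over designs and estimators is studied in \cite{KHS,KA}. Our question is different: we fix the design and the estimator and ask about the sampling distribution.

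\textbf{Growing degrees.} The central limit theorem of Cortez-Rodriguez et al.~\cite{CEY} covers polylogarithmic degrees. Li and Wager~\cite{LW} treat denser graphs drawn from a graphon, and Yu et al.~\cite{YZL} treat graphs whose maximal and average degrees are comparable.

Apart from \cite{K}, the closest work is that of Lu, Li, and Liu~\cite{LLL}. For fully assigned network experiments with additive effects, they write the estimator as a linear plus a quadratic form, and obtain consistency for average degree $o(\sqrt N)$ and normality for average degree $o(N)$. Their central limit theorem assumes spectral regularity of the graph and a variance of the largest possible order. We assume neither, and our lower bounds show that without these assumptions normality can fail at degree $N^{1/3}$. The quadratic-form viewpoint, and the idea of doubling a variance estimator to make it conservative, both appear in \cite{LLL}.

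\textbf{Normal approximation.} Bounds for locally dependent sums, including the recent ones in \cite{CSZ,J}, involve the size of a dependency neighbourhood, here up to $\dA\dR$. The summands of EARL have size $\sqrt{\dA}$. Thus even a bound of the form (neighbourhood size)$\,\times\,$(summand size)$/$(standard deviation) would require $\dR^2\dA^3=o(N)$. We work instead with quadratic forms, whose normal approximation is classical \cite{dJ,GT,C}. Our Lemma~\ref{lem:BE} is of this known type, and its proof uses the monotonicity argument of Shao and Zhang \cite{SZ,Z}. The exact rate comes from combining it with an operator-norm bound, a second-order treatment of the errors, and matching constructions.

\section{Sharp Guarantees for the Estimator}\label{sec:results}

\subsection{Problem Setup and Notation}

We use the model of \cite{K}. There are $N$ analysis units $a$ and finitely many randomisation units $r$. Unit $a$ is connected to the set $\D(a)$, and $a\sim r$ means $r\in\D(a)$. The degrees are $d_a=|\D(a)|$ and $k_r=|\{a: a\sim r\}|$, with maxima $\dA,\dR\ge1$. Let $n_{aa'}=|\D(a)\cap\D(a')|$, and let $\lambda$ be the largest eigenvalue of the matrix $(n_{aa'})$. It is the squared operator norm of the incidence matrix, so
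\[
\max(\dA,\dR)\le\lambda\le\dA\dR .
\]

The indicator $S_r$ says whether $r$ is enrolled, and $Z_r$ whether it is treated when enrolled. Hence the \emph{group} of $r$ is unassigned, treatment, or control. The outcome of $a$ is $Y_a=e_a(\mathbf S,\mathbf Z)+\varepsilon_a$, where $e_a(\mathbf S,\mathbf Z)=\E[Y_a\mid\mathbf S,\mathbf Z]$. The global average treatment effect is
\[
GATE=\frac1N\sum_a\bigl(e_a(\mathbf 1,\mathbf 1)-e_a(\mathbf 1,\mathbf 0)\bigr).
\]
The assumptions below are those of \cite{K}, with the same labels.

\assume{A1} The variables $S_r\sim\mathrm{Bernoulli}(q)$ and $Z_r\sim\mathrm{Bernoulli}(p)$ are all independent, with $p,q\in(0,1)$ fixed.

\assume{A2} Each $e_a$ depends only on the groups of the units in $\D(a)$.

\assume{A3} Each $e_a$ is a sum over $r$ of functions of the group of $r$.

\assume{A4} Given $(\mathbf S,\mathbf Z)$, the errors $\varepsilon_a$ are pairwise uncorrelated.

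\assume{A4$^*$} The errors are independent of one another and, jointly, of $(\mathbf S,\mathbf Z)$.

\assume{A5} For some $\delta>0$ and all large $N$, the estimator $\hat\tau$ defined below satisfies $N\var(\hat\tau)\ge\delta$.

\smallskip
By rescaling the outcomes, any uniform moment bound can be taken to be $1$. The positive constants $c$ and $C$ may change from line to line. They depend only on $p,q$ and, where these occur, on $\delta$, the moment order $\kappa$, and the level $\alpha$.

\subsection{The EARL Estimator}

Put $\nu=1/(qp(1-p))$ and $w_r=\nu S_r(Z_r-p)$, so that $\E w_r=0$ and $\E w_r^2=\nu$. EARL is
\[
\hat\tau=\frac1N\sum_a\phi_aY_a,\qquad \phi_a=\sum_{r\in\D(a)}w_r .
\]
We write $T=N(\hat\tau-GATE)$ and $\sigma^2=\var(T)$. For a random variable $X$, let $\Delta(X)=\sup_z|\Pr\{X\le z\}-\Phi(z)|$, where $\Phi$ is the standard normal distribution function.

\smallskip\noindent\textbf{Example.} Let $k$ shoppers see the same $d$ listings and respond only to the first, with $Y_a=w_1$. Let all other outcomes be zero. Then $N\hat\tau=kw_1(w_1+\dots+w_d)$ has variance of order $k^2d$, so A5 holds once $k^2d\ge N$. But $\hat\tau=0$ whenever the first listing is unassigned, which has probability $1-q$. Normality therefore fails at $\dR^2\dA\asymp N$, even for bounded outcomes.

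\subsection{Unbiasedness and Consistency}

Let $\mu(x,y)$ be the expectation of $N^{-1}\sum_ae_a$ when the rates $(q,p)$ are replaced by $(x,y)$. We first record an elementary sharpening of \cite[Theorem~3.2]{K}, where both coefficients below equal $1$.

\begin{proposition}\label{prop:bias}
Under A1 and A2, with suprema over $[0,1]^2$,
\[
|\E\hat\tau-GATE|\le\tfrac{1-q}2\sup|\mu_{xxy}|+\tfrac{p^2+(1-p)^2}2\sup|\mu_{xyy}| .
\]
\end{proposition}

Both derivatives vanish under A3. To state thresholds, we fix integer sequences $d=d_N\ge1$ and $k=k_N\in[1,N]$. An experiment has \emph{degree caps} $(k,d)$ if $\dR\le k$ and $\dA\le d$.

\begin{theorem}\label{th:cons}
Consider experiments that satisfy A1--A4 and $\E Y_a^2\le1$.
\begin{itemize}
\item[(a)] We have $\hat\tau-GATE=O_p\bigl(\sqrt{\dA(\dR+\log N)/N}\bigr)$.
\item[(b)] EARL is consistent along every such sequence with degree caps $(k,d)$ if and only if $d(k+\log N)=o(N)$.
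\item[(c)] On a given sequence of graphs, EARL is consistent for all such outcomes that also satisfy A4$^*$ if and only if $\sum_rk_r^2=o(N^2)$.
\end{itemize}
\end{theorem}

The logarithm appears because A4 allows an error to be large precisely when its weight is large.

\subsection{Inference}

\subsubsection{Asymptotic Normality}

Let $\mathcal M(N,k,d,\delta)$ be the class of experiments with $N$ analysis units and degree caps $(k,d)$ that satisfy A1--A3, A4$^*$, $\E Y_a^4\le1$, and $N\var(\hat\tau)\ge\delta$. These are the hypotheses of \cite[Theorem~3.4]{K} without its sparsity condition.

\begin{theorem}\label{th:main}
\textup{(a)} Assume A1--A3, A4$^*$, $\E Y_a^2\le1$, and $\sigma>0$. Put $\rho_j=\sum_ad_a^j\,\E\varepsilon_a^4$. Then, on every graph,
\begin{equation}\label{eq:main}
\Delta(T/\sigma)\le C\left(\frac{\sqrt{\dR\lambda}}{\sigma}+\frac{\sqrt{\rho_1}}{\sigma^2}+\frac{\rho_2}{\sigma^4}\right).
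\end{equation}
\textup{(b)} There is $\delta_0=\delta_0(p,q)>0$ such that, for $0<\delta\le\delta_0$ and all integers $d\ge1$ and $1\le k\le N$,
\begin{equation}\label{eq:rate}
\sup_{\mathcal M(N,k,d,\delta)}\Delta(T/\sigma)\asymp\min\left\{1,\ k\sqrt{\frac dN}+\frac{d^2}N\right\}.
\end{equation}
The implied constants depend only on $p,q,\delta$. The upper bound holds for every $\delta>0$.
\end{theorem}

The first term in \eqref{eq:rate} is attained by clusters of units with common connections. The second is attained by rare, large errors at units of high degree.

Bound \eqref{eq:main} is stronger when the variance exceeds the minimum in A5. With bounded fourth moments, it gives $O(\dR/\sqrt N)$ if $\sigma^2\ge cN\dA$. It gives $O(\sqrt{\dR/N})$ if $\sigma^2\ge cN\lambda$, which is the variance regime of \cite{LLL}. Neither conclusion restricts $\dA$.

\begin{theorem}\label{th:clt}
Fix $\kappa>2$. The convergence
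\[
\frac{\hat\tau-GATE}{\sqrt{\var(\hat\tau)}}\stackrel d\to\mathcal N(0,1)
\]
holds along every sequence of experiments with degree caps $(k,d)$ that satisfies A1--A3, A4$^*$, A5, and $\E|Y_a|^\kappa\le1$ if and only if
\[
d\,(k^2+N^{2/\kappa})=o(N).
\]
\end{theorem}

\subsubsection{Variance Estimation}

Let $U_r=\sum_{a\sim r}Y_a$, and let $U_{rr'}$ be the sum of the outcomes of the units connected to both $r$ and $r'$. Define
\[
\hat Q_0=\sum_rw_r^2U_r^2,\qquad
\hat Q_1=\hat Q_0+\sum_{r<r'}w_rw_{r'}U_{rr'}^2 .
\]
Let $\Theta_r=\E[w_rU_r]$. Under A1--A3, this is the effect on the total outcome of moving $r$ from control to treatment. Finally, put $\Lambda=\dA(\dR^2+\sqrt N)$ and, for $\alpha\in(0,1)$, let $I(Q)$ be the closed interval with centre $\hat\tau$ and half-width $z_{1-\alpha/2}\sqrt{\max(Q,0)}/N$.

\begin{theorem}\label{th:var}
Assume A1--A3, A4$^*$, and $\E Y_a^4\le1$.
\begin{itemize}
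\item[(a)] On every graph and for every $\omega\ge1$,
\[
\Pr\{GATE\in I(2\hat Q_0+\omega\Lambda)\}\ge1-\alpha-C\omega^{-1/4}.
\]
The expected squared length of this interval is at most $C\omega\dA\dR/N$.
\item[(b)] If A5 holds and $\Lambda=o(N)$, then $I(2\hat Q_0)$ has asymptotic coverage at least $1-\alpha$.
\item[(c)] We have $\E\hat Q_1=\sigma^2+\sum_r\Theta_r^2$ and $\var(\hat Q_1)\le CN\dR^3\dA^2$. If A5 holds and $\dR^3\dA^2=o(N)$, then $I(\hat Q_1)$ has asymptotic coverage at least $1-\alpha$. The coverage tends to $1-\alpha$ if also $\sum_r\Theta_r^2=o(\sigma^2)$.
\end{itemize}
\end{theorem}

Letting $\omega$ grow slowly in (a) gives valid, shrinking intervals whenever $\dA\dR=o(N)$, including cases where normality fails. Part (b) covers the whole range of Theorem~\ref{th:clt} for $\kappa=4$. Part (c) removes the factor $2$ and leaves only a Neyman-type excess. No part needs the homogeneity or eigenvalue assumptions of \cite[Theorem~3.5]{K}. In exchange, our estimators are conservative, whereas the one there is exactly unbiased.

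\section{Conclusion}\label{sec:end}

We determined the worst-case accuracy of the normal approximation to EARL up to constants, and the exact degree thresholds for normality and consistency. We also showed that conservative inference remains possible between the two thresholds, with heterogeneous contributions.

We have not made the constants explicit or tested the intervals in simulations. Natural next questions are the exact rate when $q\to0$ and the thresholds for the weighted graphs and clustered designs of \cite{H}.

\appendix

\section{Proofs and Auxiliary Statements}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm.

\subsection{The Bias Bound}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Steps 1 and 2 of the proof of \cite[Theorem~3.2]{K} show, under A1 and A2, that $\E\hat\tau=\mu_y(q,p)/q$ and $\mu_y(0,\cdot)=0$. Hence
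\[
\E\hat\tau-GATE=\int_0^1\!\!\int_0^1\bigl(\mu_{xy}(qx,p)-\mu_{xy}(x,y)\bigr)\,dx\,dy .
\]
The modulus of the integrand is at most $(1-q)x\sup|\mu_{xxy}|+|y-p|\sup|\mu_{xyy}|$. Integration gives the claim.
\end{proof}

\subsection{A Quadratic Representation}

Assume A1--A3 and $\E Y_a^2\le1$. Set
\[
\xi_r=\left(\frac{w_r}{\sqrt\nu},\ \frac{S_r-q}{\sqrt{q(1-q)}}\right)^{\!\top},
\]
and stack these vectors into $\xi$. They are independent, bounded, and centred, with identity covariance. Subscripts $r$ on vectors and matrices refer to the corresponding blocks of size two. By Hoeffding's inequality, for every deterministic vector $x$ and every fixed $j\ge1$,
\begin{equation}\label{eq:mom}
\E|x^\top\xi|^j\le C_j|x|^j .
\end{equation}

There are three groups, so every function of the group of $r$ is affine in $\xi_r$. Therefore
\[
Y=m+G\xi+\varepsilon,\qquad \phi=P\xi,
\]
where the rows $G_a$ and $P_a$ are supported on the blocks in $\D(a)$, and $PP^\top=\nu(n_{aa'})$. With $v_a=\E\varepsilon_a^2$, we have
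\[
m_a^2+|G_a|^2+v_a=\E Y_a^2\le1 .
\]
It follows that $|Gx|^2\le\sum_a\sum_{r\in\D(a)}|x_r|^2\le\dR|x|^2$ for every $x$. Thus $B=P^\top G$ satisfies $\|B\|^2\le\nu\lambda\dR$ and
\[
|B|^2=\sum_{a,a'}(PP^\top)_{aa'}(GG^\top)_{aa'}\le\nu\sum_{a,a'}n_{aa'}=\nu\sum_rk_r^2 .
\]
Let $J$ be $B$ with its diagonal blocks set to zero, and let $K=J+J^\top$. Since $\|J\|\le2\|B\|$,
\begin{equation}\label{eq:norms}
\|J\|^2+\|K\|^2\le C\dR\lambda,\qquad |J|^2+|K|^2\le C\sum_rk_r^2 .
\end{equation}

The variable $\xi_r^\top(P^\top m)_r+\xi_r^\top B_{rr}\xi_r$ is a function of the group of $r$ and is bounded by $Ck_r$. Its mean is $\Theta_r$, so it equals $\Theta_r+b_r^\top\xi_r$ for some $b_r$, with
\begin{equation}\label{eq:b}
|\Theta_r|+|b_r|\le Ck_r .
\end{equation}
Put $\beta=b+P^\top\varepsilon$. Since $w_rU_r=\xi_r^\top(P^\top Y)_r$ and $\sum_r\Theta_r=N\cdot GATE$, we obtain
\begin{align}
w_rU_r&=\Theta_r+\xi_r^\top\bigl(\beta_r+(J\xi)_r\bigr),\label{eq:wU}\\
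T&=\beta^\top\xi+\tfrac12\xi^\top K\xi .\label{eq:T}
\end{align}
Under A4$^*$, the variable $T$ is centred given $\varepsilon$, with conditional variance $\Sigma=|\beta|^2+\frac12|K|^2$. Hence
\begin{equation}\label{eq:sigma}
\sigma^2=\E\Sigma=|b|^2+\nu\sum_ad_av_a+\tfrac12|K|^2 .
\end{equation}

\subsection{The Threshold for Consistency}

A \emph{$(k,d)$-block} is a component in which $k$ analysis units are all connected to the same $d$ randomisation units. In all constructions, each analysis unit outside the blocks has one private connection and outcome zero, unless stated otherwise.

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Part (a). By \eqref{eq:norms}, \eqref{eq:b}, and \eqref{eq:T}, the second moment of $T-\phi^\top\varepsilon$ is at most $C\sum_rk_r^2\le CN\dA\dR$. Let $t=\nu\sqrt{\dA\log N}$. The range of $w_r$ has length $\nu$, so Hoeffding's inequality gives $\Pr\{\max_a|\phi_a|>t\}\le2/N$. Outside this event, $\phi^\top\varepsilon$ equals $\sum_a\phi_a1\{|\phi_a|\le t\}\varepsilon_a$, whose second moment is at most $Nt^2$ by A4.

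Part (c). Sufficiency follows from \eqref{eq:sigma}, since $\sum_ad_a\le\sum_rk_r^2$. For necessity, take $Y_a=1$ for all $a$. Then $GATE=0$ and $\hat\tau=N^{-1}\sum_rk_rw_r$. By \eqref{eq:mom} and the Paley--Zygmund inequality, $\hat\tau^2\ge\nu\sum_rk_r^2/(2N^2)$ with probability at least $c$.

Part (b). Sufficiency follows from (a). If $kd\ne o(N)$, apply (c) to a graph with $\lfloor N/k\rfloor$ disjoint $(k,d)$-blocks, for which $\sum_rk_r^2\ge Nkd/2$.

Now suppose that $d\log N\ge\eta N$ along a subsequence, for some $\eta>0$. Along it, use $N$ disjoint $(1,d)$-blocks. The classical Berry--Esseen theorem gives, for large $N$,
\[
\Pr\Bigl\{\phi_a\ge\sqrt{\tfrac12\nu d\log N}\Bigr\}\ge N^{-1/4-o(1)}-Cd^{-1/2}\ge\frac1N .
\]
Each configuration of groups on $\D(a)$ has probability at most $e^{-cd}\le1/N$. So this event contains a union $E_a$ of configurations with probability $\pi\in[1/N,2/N]$, the same for every $a$.

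Let $Y_a$ be $\pi^{-1/2}1_{E_a}$ times an independent symmetric sign. Then $e_a=0$, $\E Y_a^2=1$, and A4 holds. Exactly one of the independent events $E_a$ occurs with probability $N\pi(1-\pi)^{N-1}\ge c$. In that case $|\hat\tau|\ge\frac12\sqrt{\nu\eta}$, although $GATE=0$.
\end{proof}

\subsection{Two Lemmas on Quadratic Forms}

\begin{lemma}\label{lem:var}
Let $A$ be a block matrix with zero diagonal blocks, let $u=A\xi$, and let $\gamma_r\ge0$. Suppose that, for $x$ in the support of $\xi_r$ and $y,y'\in\mathbb R^2$, the functions $h_r$ satisfy
\begin{gather*}
|h_r(x,0)|\le C\gamma_r^2,\\
|h_r(x,y)-h_r(x,y')|\le C|y-y'|(\gamma_r+|y|+|y'|),\\
\bar h_r(y):=\E h_r(\xi_r,y)=\bar h_r(0)+l_r^\top y+\theta|y|^2,
\end{gather*}
with $|l_r|\le C\gamma_r$ and $|\theta|\le C$. Then
\[
\var\sum_rh_r(\xi_r,u_r)\le C\sum_r\gamma_r^4+C\|A\|^2\bigl(|\gamma|^2+|A|^2\bigr).
\]
\end{lemma}

\begin{proof}
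Up to a constant, $\sum_r\bar h_r(u_r)$ equals $l^\top A\xi+\theta\xi^\top A^\top A\xi$. For any symmetric $M$, treating diagonal and off-diagonal blocks separately gives $\var(\xi^\top M\xi)\le C|M|^2$. As $|A^\top A|\le\|A\|\,|A|$, this part has variance at most $C\|A\|^2(|\gamma|^2+|A|^2)$.

It remains to treat the sum of $H_r=h_r(\xi_r,u_r)-\bar h_r(u_r)$. Let $D_r$ be the operator that subtracts from a random variable its average over $\xi_r$. The $D_r$ are commuting orthogonal projections. Also $D_rH_r=H_r$, because $u_r$ does not involve $\xi_r$. Hence $\E[H_rH_{r'}]=\E[D_{r'}H_r\cdot D_rH_{r'}]$, and
\[
\E\Bigl(\sum_rH_r\Bigr)^2\le\sum_r\E H_r^2+\sum_{r\ne r'}\E(D_{r'}H_r)^2 .
\]

Put $I_r=\gamma_r^2+\sum_{r'}|A_{rr'}|^2$. Since $|H_r|\le C(\gamma_r^2+|u_r|^2)$, inequality \eqref{eq:mom} gives $\E H_r^2\le CI_r^2$. For $r'\ne r$, let $H_r'$ be $H_r$ with $u_r$ replaced by $u_r-A_{rr'}\xi_{r'}$. Then $D_{r'}H_r'=0$, so
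\[
\E(D_{r'}H_r)^2\le\E(H_r-H_r')^2\le C|A_{rr'}|^2I_r .
\]
The total is at most $C\sum_rI_r^2$. Finally, $\sum_{r'}|A_{rr'}|^2\le2\|A\|^2$, so $\sum_rI_r^2\le2\sum_r\gamma_r^4+4\|A\|^2|A|^2$.
\end{proof}

\begin{lemma}\label{lem:BE}
Let $\beta$ be a deterministic vector and $K$ a symmetric matrix with zero diagonal blocks. Let $X=\beta^\top\xi+\frac12\xi^\top K\xi$ have variance $\Sigma>0$. Then
\[
\Delta(X/\sqrt\Sigma)\le C\,\frac{(\sum_r|\beta_r|^4)^{1/2}}{\Sigma}+C\,\frac{\|K\|}{\sqrt\Sigma}.
\]
\end{lemma}

\begin{proof}
Scale so that $\Sigma=|\beta|^2+\frac12|K|^2=1$, and put $u=K\xi$. Let $X_r$ be $X$ with $\xi_r$ replaced by an independent copy $\xi_r'$. Set
\begin{align*}
L_r&=X-X_r=(\xi_r-\xi_r')^\top(\beta_r+u_r),\\
F_r&=(\xi_r-\xi_r')^\top(\beta_r+u_r/2).
\end{align*}
Both change sign when $\xi_r$ and $\xi_r'$ are swapped, and $\sum_r\E[F_r\mid\xi]=X$. So for every function $f$,
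\begin{equation}\label{eq:stein}
\E[Xf(X)]=\tfrac12\sum_r\E[F_r(f(X)-f(X_r))].
\end{equation}

Fix $z$ and let $f$ be the bounded solution of Stein's equation $f'(x)-xf(x)=1\{x\le z\}-\Phi(z)$. By \cite[Lemma~2.3]{CGS}, $|f'|\le1$, and $xf(x)$ is increasing with modulus at most $1$. Thus $g(x)=xf(x)+1\{x>z\}$ is increasing, $|g|\le2$, and $|f'(x)-f'(y)|\le|g(x)-g(y)|$. Consequently,
\[
|f(X)-f(X_r)-L_rf'(X)|\le L_r\bigl(g(X)-g(X_r)\bigr).
\]
Define
\[
\Gamma_1=\tfrac12\sum_r\E[F_rL_r\mid\xi],\qquad \Gamma_2=\sum_r\E[|F_r|L_r\mid\xi].
\]
The swap gives $\E\Gamma_2=0$ and
\[
\tfrac12\sum_r\E\bigl[|F_r|L_r(g(X)-g(X_r))\bigr]=\E[g(X)\Gamma_2].
\]
Also $\E\Gamma_1=1$, by \eqref{eq:stein} applied to the identity function. Stein's equation and \eqref{eq:stein} now yield
\[
\Delta(X)\le\sqrt{\var\Gamma_1}+2\sqrt{\var\Gamma_2}.
\]

Both $\Gamma_1$ and $\Gamma_2$ have the form in Lemma~\ref{lem:var}, with $A=K$ and $\gamma_r=|\beta_r|$. The first two conditions hold because $\xi_r-\xi_r'$ is bounded. For $\Gamma_1$ we have $\bar h_r(y)=|\beta_r|^2+\frac32\beta_r^\top y+\frac12|y|^2$, and for $\Gamma_2$ we have $\bar h_r=0$. So both variances are at most $C(\sum_r|\beta_r|^4+\|K\|^2)$.
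\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We may assume that $\rho_2<\infty$ and $\lambda\le\sigma^2$, since otherwise \eqref{eq:main} is trivial.

\emph{Step 1: the linear coefficients.} We have $|\beta_r-b_r|=\sqrt\nu\,|\sum_{a\sim r}\varepsilon_a|$ and
\[
\E\Bigl(\sum_{a\sim r}\varepsilon_a\Bigr)^4\le3\Bigl(\sum_{a\sim r}v_a\Bigr)^2+\sum_{a\sim r}\E\varepsilon_a^4 .
\]
Using $\sum_{a\sim r}v_a\le\dR$, \eqref{eq:b}, and \eqref{eq:sigma}, we get
\begin{equation}\label{eq:beta}
\E\sum_r|\beta_r|^4\le C(\dR^2\sigma^2+\rho_1).
\end{equation}

\emph{Step 2: the conditional variance.} Up to a constant, $\Sigma$ equals $2(Pb)^\top\varepsilon+\varepsilon^\top PP^\top\varepsilon$. The linear term has variance at most $4\nu\lambda|b|^2$. The diagonal part of the quadratic term has variance at most $\nu^2\rho_2$. The off-diagonal part has variance
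\[
2\sum_{a\ne a'}(PP^\top)_{aa'}^2v_av_{a'}\le2\sum_av_a\bigl((PP^\top)^2\bigr)_{aa}\le2\nu^2\lambda\sum_ad_av_a .
\]
By \eqref{eq:sigma}, it follows that
\begin{equation}\label{eq:Sigma}
\var\Sigma\le C(\lambda\sigma^2+\rho_2).
\end{equation}

\emph{Step 3: averaging over the errors.} Let $R=\Sigma/\sigma^2$ and $\psi_z(x)=\Phi(z/\sqrt x)$. The first two derivatives of $\psi_z$ are bounded on $[1/2,\infty)$, uniformly in $z$. On $\{R\ge1/2\}$, apply Lemma~\ref{lem:BE} to \eqref{eq:T} conditionally on $\varepsilon$, and then expand $\psi_z$ around $1$. This gives
\begin{multline*}
\bigl|\Pr\{T\le z\sigma\mid\varepsilon\}-\Phi(z)-\psi_z'(1)(R-1)\bigr|\\
\le C\left(\frac{(\sum_r|\beta_r|^4)^{1/2}}{\sigma^2}+\frac{\|K\|}\sigma+(R-1)^2\right).
\end{multline*}
The inequality also holds on $\{R<1/2\}$, where the left side is bounded and $(R-1)^2\ge1/4$.

Take expectations. The term linear in $R-1$ vanishes, so only the variance of $R$ enters, and not its square root. By \eqref{eq:norms}, \eqref{eq:beta}, and \eqref{eq:Sigma},
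\[
\Delta(T/\sigma)\le C\left(\frac{\dR+\sqrt{\dR\lambda}}\sigma+\frac{\sqrt{\rho_1}+\lambda}{\sigma^2}+\frac{\rho_2}{\sigma^4}\right).
\]
Since $1\le\dR\le\lambda\le\sigma^2$, this proves \eqref{eq:main}.
\end{proof}

\subsection{The Exact Rate}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
The upper bound follows from \eqref{eq:main}, because $\lambda\le kd$, $\rho_j\le16Nd^j$, and $\sigma^2\ge\delta N$.

For the lower bound, we give three constructions. Each satisfies $\sigma^2\ge cN$ with $c$ depending only on $p,q$, and we let $\delta_0$ be the smallest of the three constants. Write $W_d=(w_1+\dots+w_d)/\sqrt{\nu d}$. By \eqref{eq:mom}, each moment of $W_d$ is bounded uniformly in $d$, and hence converges to the corresponding normal moment as $d\to\infty$.

\emph{Step 1: a test.} Let $X$ have characteristic function $\chi$, and fix $t_0>0$. Choose a smooth probability density $\psi$ supported in $[t_0,2t_0]$. Then $g(x)=\int\psi(t)e^{itx}dt$ is a Schwartz function, and integration by parts gives
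\[
\left|\int\psi(t)\bigl(\chi(t)-e^{-t^2/2}\bigr)dt\right|\le\Delta(X)\int|g'| .
\]
Suppose that the real or the imaginary part of $\chi(t)-e^{-t^2/2}$ has constant sign and modulus at least $\eta$ on $[t_0,2t_0]$. Then $\Delta(X)\ge\eta/\int|g'|$.

\emph{Step 2: the first term, for large $d$.} Let $\zeta$ be the standardisation of $W_d^2$. Choose $d_0=d_0(p,q)$ so that $\var(W_d^2)\ge1$ and $\E\zeta^3\ge1$ for all $d\ge d_0$. For such $d$, take $n=\lceil N/(k^2d)\rceil$ disjoint $(k,d)$-blocks. They fit: $nk\le N$ is clear if $n=1$ or $kd=1$, and otherwise $nk\le2N/(kd)\le N$.

In each block put $Y_a=c_0\phi_a/\sqrt{\nu d}$, where $c_0=c_0(p,q)>0$ makes $\E Y_a^4\le1$. These outcomes are additive and
\[
\sigma^2=nk^2c_0^2\nu d\var(W_d^2)\ge c_0^2\nu N .
\]
Moreover, $T/\sigma$ is a normalised sum of $n$ independent copies of $\zeta$. Since $\E\zeta^4\le C$, its characteristic function satisfies
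\[
\chi(t)=\exp\left(-\frac{t^2}2-\frac{it^3\E\zeta^3}{6\sqrt n}+O\Bigl(\frac{t^4}n\Bigr)\right)
\]
for $|t|\le c$, uniformly in $n\ge1$ and $d\ge d_0$. For a small fixed $t_0$ and $t\in[t_0,2t_0]$, the exponent has real part at least $-1$ and imaginary part in $[-1,-t_0^3/(12\sqrt n)]$. So $\mathrm{Im}\,\chi(t)\le-c/\sqrt n$ on this interval. Step 1 gives
\begin{equation}\label{eq:lower}
\Delta(T/\sigma)\ge c\min\{1,k\sqrt{d/N}\}.
\end{equation}

\emph{Step 3: the first term, for $d<d_0$.} Take $n=\lceil N/k^2\rceil$ disjoint $(k,1)$-blocks, with $Y_a=S_rZ_r$ for $a\sim r$. Then $N\hat\tau$ is $k/(qp)$ times a $\mathrm{Binomial}(n,qp)$ variable, so $\sigma^2\ge cN$. By Chebyshev's inequality, this variable puts mass at least $3/4$ on at most $3\sqrt n$ integers. It therefore has an atom of mass at least $1/(4\sqrt n)$. Hence $\Delta(T/\sigma)\ge1/(8\sqrt n)$, and \eqref{eq:lower} holds again.

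\emph{Step 4: the second term.} Replacing $d$ by $\min\{d,\lfloor\sqrt N\rfloor\}$ changes $\min\{1,d^2/N\}$ by a factor of at most $4$, so assume $d^2\le N$. If $d<5$, the bound \eqref{eq:lower} already exceeds $cd^2/N$. Let $d\ge5$ and $n=N/d^2\ge1$.

Take $N$ disjoint $(1,d)$-blocks. Let the $Y_a$ be independent of one another and of the design, equal to $\pm\sqrt d$ with probability $1/(2d^2)$ each, and zero otherwise. Then $\E Y_a^4=1$ and $\sigma^2=\nu N$. The characteristic function of $T/\sigma$ is $(1-h)^N$, where
\[
h=d^{-2}\bigl(1-\E\cos(tW_d/\sqrt n)\bigr).
\]
We have $1-\cos x\le x^2/2-x^4/24+x^6/720$, $\E W_d^4\ge1$, and $\E W_d^6\le C$. Hence $0\le Nh\le t^2/2-t^4/(48n)$ for $|t|\le c$. As $\log(1-h)\ge-h-h^2$ for $0\le h\le1/2$, and $N\ge25n$,
\[
\log\chi(t)\ge-\frac{t^2}2+\frac{t^4}{48n}-\frac{t^4}{4N}\ge-\frac{t^2}2+\frac{t^4}{100n}.
\]
Step 1 gives $\Delta(T/\sigma)\ge c/n=cd^2/N$. Taking the larger of this bound and \eqref{eq:lower} proves \eqref{eq:rate}.
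\end{proof}

\subsection{The Threshold for Normality}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
\emph{Sufficiency.} Replace $\varepsilon_a$ by the centred version $\varepsilon_a'$ of $\varepsilon_a1\{|\varepsilon_a|\le N^{1/\kappa}\}$, and mark the resulting quantities with primes. Error variances do not increase, so Theorem~\ref{th:main}(a) applies to $T'$. Since $\E|\varepsilon_a|^\kappa\le2^\kappa$,
\[
\E(T-T')^2\le CNd\,N^{(2-\kappa)/\kappa}=CdN^{2/\kappa}=o(\sigma^2).
\]
In particular, $\sigma'/\sigma\to1$. Next, $|\varepsilon_a'|\le2N^{1/\kappa}$ and \eqref{eq:sigma} give
\[
\rho_1'\le\rho_2'\le CdN^{2/\kappa}\sigma'^2=o(\sigma'^4).
\]
Also $\dR\lambda\le k^2d=o(\sigma'^2)$. Thus $\Delta(T'/\sigma')\to0$, and Slutsky's theorem gives the claim.

\emph{Necessity.} If $k^2d\ne o(N)$, use the experiments of Steps 2 and 3 above. Their moments of order $\kappa$ are uniformly bounded, so a constant rescaling gives $\E|Y_a|^\kappa\le1$. By \eqref{eq:lower}, they are not asymptotically normal.

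Now suppose that $dN^{2/\kappa}\ge\eta N$ along a subsequence, for some $\eta>0$. Along it, take $N$ disjoint $(1,d)$-blocks. Let the outcomes be independent of one another and of the design, equal to $\pm N^{1/\kappa}$ with probability $1/(2N)$ each, and zero otherwise. Then $\E|Y_a|^\kappa=1$ and $\sigma^2=\nu dN^{2/\kappa}\ge\nu\eta N$. However, $\Pr\{T=0\}\ge(1-1/N)^N\to1/e$. For the remaining $N$, use the experiments of the preceding paragraph, so that A5 holds throughout.
\end{proof}

\subsection{Variance Estimation}

\begin{proof}[Proof of Theorem~\ref{th:var}]
\emph{Step 1: moments of $\hat Q_0$.} By \eqref{eq:wU},
\begin{equation}\label{eq:Q0}
\E[\hat Q_0\mid\varepsilon]=\sum_r\Theta_r^2+|\beta|^2+|J|^2 .
\end{equation}
Let $Q_0=\E\hat Q_0$. Since $\frac12|K|^2\le2|J|^2$, we have $\sigma^2\le2Q_0$. By \eqref{eq:norms} and \eqref{eq:b}, $Q_0\le CN\dA\dR$. Together with $\Lambda\le2N\dA\dR$, this proves the length bound in (a).

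Conditionally on $\varepsilon$, apply Lemma~\ref{lem:var} with $A=J$,
\[
h_r(x,y)=\bigl(\Theta_r+x^\top(\beta_r+y)\bigr)^2,\qquad\gamma_r^2=\Theta_r^2+|\beta_r|^2 .
\]
Here $\bar h_r(y)=\Theta_r^2+|\beta_r+y|^2$. By \eqref{eq:norms}, \eqref{eq:b}, and \eqref{eq:beta}, the expected conditional variance is at most $C(\dR\lambda Q_0+\rho_1)$. The variance of \eqref{eq:Q0} is $\var\Sigma$, which is bounded in \eqref{eq:Sigma}. Since $\dR\lambda\le\Lambda$ and $\rho_1\le\rho_2\le16\Lambda^2$,
\[
\var\hat Q_0\le C(\Lambda Q_0+\Lambda^2).
\]

\emph{Step 2: parts (a) and (b).} Suppose that $\sigma^2\ge\omega^{3/4}\Lambda$. Then \eqref{eq:main} gives $\Delta(T/\sigma)\le C\omega^{-3/8}$, and Step 1 gives $\var(\hat Q_0/Q_0)\le C\omega^{-3/4}$. By Chebyshev's inequality, $2\hat Q_0\ge(1-\omega^{-1/4})\sigma^2$ except with probability $C\omega^{-1/4}$. So $I(2\hat Q_0)$ misses $GATE$ with probability at most $\alpha+C\omega^{-1/4}$. This proves (a) in this case. It also proves (b), where $\sigma^2/\Lambda\to\infty$.

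If $\sigma^2<\omega^{3/4}\Lambda$, Chebyshev's inequality gives
\[
\Pr\{|T|>z_{1-\alpha/2}\sqrt{\omega\Lambda}\}\le C\omega^{-1/4},
\]
which completes (a).

\emph{Step 3: the mean of $\hat Q_1$.} Call the groups and the errors \emph{inputs}; they are independent. Any sums of outcomes $X$ and $X'$ are additive in the inputs. Expanding their product shows that, for $r\ne r'$,
\[
\E[w_rw_{r'}XX']=\E[w_rX]\E[w_{r'}X']+\E[w_{r'}X]\E[w_rX'].
\]
Apply this to $(U_r,U_{r'})$ and to $(U_{rr'},U_{rr'})$. Since $\E[w_{r'}U_r]=\E[w_{r'}U_{rr'}]$, we find
\[
\E[w_rw_{r'}U_{rr'}^2]=2\cov(w_rU_r,w_{r'}U_{r'}).
\]
Also $\E[w_r^2U_r^2]=\var(w_rU_r)+\Theta_r^2$ and $N\hat\tau=\sum_rw_rU_r$. Summing gives $\E\hat Q_1=\sigma^2+\sum_r\Theta_r^2$.

\emph{Step 4: the variance of $\hat Q_1$.} Write $\hat Q_1=\sum_{a,a'}f_{aa'}$, where $f_{aa'}=Y_aY_{a'}R_{aa'}$ and
\[
R_{aa'}=\tfrac12\Bigl(\sum w_r\Bigr)^2+\tfrac12\sum w_r^2,
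\]
with both sums over $\D(a)\cap\D(a')$. By \eqref{eq:mom}, $\E R_{aa'}^4\le Cn_{aa'}^4$ and $\E e_a^8\le C$. Hence $\E[e_a^4R_{aa'}^2]\le Cn_{aa'}^2$. By A4$^*$, also $\E[\varepsilon_a^4R_{aa'}^2]\le Cn_{aa'}^2$. Since $2Y_a^2Y_{a'}^2\le Y_a^4+Y_{a'}^4$, it follows that $\E f_{aa'}^2\le Cn_{aa'}^2$.

Put $f_a=\sum_{a'}f_{aa'}$. Using $n_{aa'}\le\dA$ and $\sum_{a'}n_{aa'}\le\dA\dR$, we obtain
\[
\E f_a^2\le C\dA^2\dR^2,\qquad\sum_{a'}\E f_{aa'}^2\le C\dA^2\dR .
\]

Reveal the inputs one at a time, and let $\nabla_i$ be the $i$-th martingale difference. Let $\mathcal A_i$ be $\{a:a\sim r\}$ if input $i$ is the group of $r$, and $\{a\}$ if it is $\varepsilon_a$. Then $|\mathcal A_i|\le\dR$, and $\nabla_if_{aa'}=0$ unless $a$ or $a'$ lies in $\mathcal A_i$. By symmetry and inclusion--exclusion,
\[
\nabla_i\hat Q_1=2\sum_{a\in\mathcal A_i}\nabla_if_a-\sum_{a,a'\in\mathcal A_i}\nabla_if_{aa'} .
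\]
Square, apply the Cauchy--Schwarz inequality, take expectations, and sum over $i$. This gives
\[
\var\hat Q_1\le8\dR\sum_a\E f_a^2+2\dR^2\sum_{a,a'}\E f_{aa'}^2\le CN\dR^3\dA^2 .
\]
Under A5 and $\dR^3\dA^2=o(N)$, we therefore have $\hat Q_1=\sigma^2+\sum_r\Theta_r^2+o_p(\sigma^2)$. The same condition implies $\Lambda=o(N)$, so Theorem~\ref{th:clt} applies with $\kappa=4$. The coverage statements in (c) follow.
\end{proof}

\end{document}
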